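\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbf R}
\newcommand{\U}{\mathbf U}
\newcommand{\C}{\mathbf C}
\newcommand{\PP}{\mathbf P}
\newcommand{\X}{\mathbf X}
\newcommand{\Sym}{\mathbf S}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Perturbed Level Method Beyond the $O(1/t)$ Rate for Semidefinite and Nonlinear Convex Cone Programs of Bounded Matrix Variance}
\author{Claude}
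\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal-dual decomposition methods for nonlinear convex cone programs have error $O(1/t)$ after $t$ proximal Lagrangian subproblems. The faster rate $t^{-3/2}$ was recently obtained for bilinear games over a simplex. This paper reaches that rate for non-polyhedral cones and nonlinear constraints, with the Jacobian of the constraints measured by its matrix variance. We assume a compact domain, a bounded multiplier set, and a continuous convex objective that is kept in the subproblem. Our deterministic method has duality gap $\widetilde O(t^{-3/2})$ in three cases: any closed convex cone, if the Jacobian is Lipschitz; nonsmooth matrix-convex constraints that are additive over the coordinates; and linear matrix inequalities over the simplex. In particular, the largest eigenvalue of a convex combination of symmetric matrices of norm at most one can be minimized to accuracy $\eps$ with $\widetilde O(\eps^{-2/3})$ applications of the underlying linear map and its adjoint. The exponent $3/2$ is optimal. For general Lipschitz matrix-convex constraints we prove the rate $\widetilde O(t^{-5/4})$. All bounds count subproblems and function evaluations, not the work of the coordinator.
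\end{abstract}

\section{Introduction}

Lagrangian decomposition solves a large constrained problem by alternating two tasks. A coordinator announces multipliers, and the blocks answer by minimizing a regularized Lagrangian. The basic complexity question is how many such exchanges are needed.

For cone constraints, this scheme goes back to the auxiliary problem principle of Cohen and Zhu~\cite{CZ}. Zhao and Zhu~\cite{VAPP} proved an $O(1/t)$ rate for a variant of it. Zhu and Zhao~\cite{ZZ}, whose paper is our starting point, allowed nonsmooth cone-convex constraints, updated one random block at a time, and obtained the expected rate $O(1/t^{1-\alpha})$ for $1/2<\alpha<1$. Randomized block methods with rate $O(1/t)$ followed; see, e.g.,~\cite{HJAS}. For semidefinite constraints, the $O(1/t)$ rate is due to Nemirovski~\cite{Nem} and Nesterov~\cite{Nes}. This rate is optimal when the constraints are measured by a Euclidean operator norm~\cite{OX}.

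Faster rates are now known in some other geometries. Karmarkar, O'Carroll and Sidford~\cite{KOS} solve bilinear games between a simplex and either a simplex or a Euclidean ball with $\widetilde O(\eps^{-2/3})$ matrix-vector products. This matches the lower bound of Kornowski and Shamir~\cite{KS}. Their analysis uses a fixed payoff matrix and the coordinatewise multiplicative stability of probability vectors, which has no direct counterpart for noncommuting multipliers. Separately, level methods with stable centers, such as Steiner points, have given improved rates for minimization over $\ell_p$ balls when regularity holds in a known mismatched norm~\cite{MG,MBGM,Log}. To our knowledge, no nearly dimension-free rate better than $O(1/t)$ was known in the present oracle model for semidefinite constraints, even linear ones.

We study the nonlinear convex cone program
\begin{equation}\label{P}
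\mbox{(P):}\qquad \min\ f(u)\quad\mbox{s.t.}\quad \Theta(u)\in-\C,\quad u\in\U,
\end{equation}
where $f$ is convex, $\U\subset\RR^n$ is convex, $\C\subset\RR^m$ is a closed convex cone and $\Theta$ is $\C$-convex. The data are accessed through function values and the auxiliary problem
\begin{equation}\label{AP}
\mbox{(AP):}\qquad \min_{u\in\U}\ f(u)+\ip{p}{\Theta(u)}+\lambda D(u,c),
\end{equation}
where $D$ is the Bregman distance of an additive core function. If $\U$, $f$ and $\Theta$ split over $N$ blocks, then (AP) consists of $N$ independent block problems.

We propose a perturbed level method (PLM). It embeds the multipliers in a set of density matrices and measures the Jacobian of $\Theta$ by the resulting matrix variance. After $t$ auxiliary problems its duality gap is
\begin{itemize}
\item[(a)] $\widetilde O(t^{-3/2})$ for every closed convex cone, if the Jacobian is Lipschitz;
\item[(b)] $\widetilde O(t^{-3/2})$ for Lipschitz matrix-convex maps that are additive over the coordinates;
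\item[(c)] $\widetilde O(t^{-3/2})$ for linear matrix inequalities over the simplex;
\item[(d)] $\widetilde O(t^{-5/4})$ for general Lipschitz matrix-convex maps.
\end{itemize}
Here $\widetilde O$ hides logarithmic factors and the constant $\Gamma$ of Assumption~\ref{A2}. In case (c), $\Gamma$ is the largest spectral norm of the data matrices, which is also the constant in the classical $O(1/t)$ bound. In the other cases the variance can exceed the operator norm, and some such loss is unavoidable. We show that the exponent $3/2$ is optimal. For affine constraints in the $\nu$-norm cones considered in~\cite{ZZ}, with $\nu>2$, we also obtain the optimal dependence on $m$ in the range where $O(1/t)$ can be improved.

There are three limitations. Unlike~\cite{ZZ}, we do not linearize a smooth part of $f$, so decomposition needs a separable objective. The coordinator solves explicit convex programs and takes Gaussian averages, and we make no claim about its running time. We do not know whether the exponent in (d) is optimal.

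Several ingredients come from earlier work. The primal centers are those of a Bregman level method~\cite{BTN}, used with a ball oracle as in~\cite{Ball}. Bounding the movement of a Steiner point by the decrease of a Gaussian width is due to~\cite{BKLLS} and drives~\cite{MG,Log}. Dyadic telescoping of a linear model appears in~\cite{KOS}. Compensating a matrix Gaussian series by its variance is standard in matrix concentration~\cite{Tropp}. The new ingredient is the dual center. It is an entropic Steiner-type point whose Gaussian perturbation is built online from the unpredicted part of the observed constraint values. Its analysis needs no multiplicative stability.

Section~\ref{Pre} collects preliminaries and Section~\ref{Method} describes PLM. Section~\ref{Conv} proves the descent estimates, Section~\ref{Rate} derives the rates, and Section~\ref{Lower} gives the lower bound.

\section{Preliminaries}\label{Pre}

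\subsection{Notations and assumptions}
Let $\Sym^d$ be the space of real symmetric $d\times d$ matrices, with $\ip xy=\tr(xy)$ and the semidefinite order $\preceq$. A map into $\Sym^d$ is \emph{matrix-convex} if it is convex for this order. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. Let $\mathcal D=\{x\in\Sym^d:x\succeq0,\ \tr x=1\}$.

For a linear map $\cA z=\sum_iz_iA_i$ from a Euclidean space to $\Sym^d$, define the variance norm
\[
\sigma(\cA)=\Big\|\sum_iA_i^2\Big\|^{1/2}.
\]
The Cauchy--Schwarz inequality gives $\|\cA z\|\le\sigma(\cA)\|z\|$.

\begin{assumption}\label{A1}
\begin{itemize}
\item[(i)] $\U$ is a known compact convex set of diameter at most $R$, and $u^0\in\U$. On $\U$, $f$ is continuous and convex, and $\Theta$ is continuous and $\C$-convex.
\item[(ii)] We are given a nonempty compact convex set $\PP$ in the dual cone $\C^*$, and a linear map $\cS:\RR^m\to\Sym^d$ with $\max_{p\in\PP}\ip p\theta\le\lambda_{\max}(\cS\theta)$ for all $\theta$. We write $M=\cS\circ\Theta$.
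\item[(iii)] We know a number $\Delta$ with $|f(u)-f(u^0)|+\|M(u)\|\le\Delta$ on $\U$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{A2}
One of the following holds, with a known constant $\Gamma\in(0,\Delta]$.
\begin{itemize}
\item[(a)] $M$ is continuously differentiable near $\U$. On $\U$, $\sigma(\nabla M(u))\le\tau$ and $\sigma(\nabla M(u)-\nabla M(u'))\le B\|u-u'\|$. Here $\Gamma=\tau R+BR^2$.
\item[(b)] $M(u)=\sum_{i=1}^nM_i(u_i)$, where $M_i$ is matrix-convex on the $i$-th coordinate projection $\U_i$ of $\U$. Its difference quotients lie between $-W_i$ and $W_i$, where $W_i\succeq0$ and $\big\|\sum_i\|W_i\|W_i\big\|\le\tau^2$. Here $\Gamma=\tau R$.
\item[(c)] $\U$ lies in the probability simplex and $M(u)=\sum_iu_iA_i$ with $\|A_i\|\le\Gamma$.
\item[(d)] $M$ is matrix-convex on an open convex set containing $\U$, and $\sigma(\nabla M)\le\tau$ wherever $M$ is differentiable. Here $\Gamma=\tau R$.
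\end{itemize}
\end{assumption}

In (b), if $M_i$ is $\tau_i$-Lipschitz, one may take $\tau^2=\sum_i\tau_i^2$. The number $\Delta$ will appear only in logarithms.

\subsection{Lagrangian and multiplier sets}
Define
\[
L(u,p)=f(u)+\ip p{\Theta(u)},\qquad F(u)=\max_{p\in\PP}L(u,p),\qquad \psi(p)=\min_{u\in\U}L(u,p).
\]
We seek a pair with small gap $F(u)-\psi(p)$. A \emph{call} either solves one problem (AP) and returns $f$ and $\Theta$ at the solution, or evaluates $f$ and $\Theta$ at a given point of $\U$.

Suppose that (P) has value $f^*$ and a Lagrange multiplier $p^*$, and that $0$ and $2p^*$ belong to $\PP$. Put $V(u)=\max_{p\in\PP}\ip p{\Theta(u)}\ge0$. Then $\psi(p)\le f^*\le f(u)+V(u)/2$ and $F=f+V$. Hence a gap of at most $\eps$ implies
\begin{equation}\label{feas}
|f(u)-f^*|\le\eps,\qquad V(u)\le2\eps.
\end{equation}
A Slater point and a lower bound on $f^*$ give a computable bound on $p^*$, as in~\cite{ZZ}. Three choices of $(\PP,\cS)$ are useful.
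\begin{itemize}
\item \emph{Semidefinite cone.} Take $\PP=\{p\succeq0:\tr p\le\mu\}$ and $\cS\theta=\mu\operatorname{diag}(\theta,0)$. Then $V=\mu\,\lambda_{\max}(\Theta)_+$.
\item \emph{Any cone.} Take $\PP=\{p\in\C^*:\|p\|\le\mu\}$, as in~\cite{ZZ}, and $\cS\theta=\mu\left(\begin{smallmatrix}0&\theta^\top\\ \theta&0\end{smallmatrix}\right)$. Then $V=\mu\operatorname{dist}_{-\C}(\Theta)$ and $\sigma(\nabla M)=\mu\|\nabla\Theta\|_F$.
\item \emph{The $\nu$-norm cone in $\RR^{1+m}$.} Take $\PP=\{(p_0,\bar p):\|\bar p\|_{\nu^*}\le p_0\le\mu\}$, where $1/\nu+1/\nu^*=1$, and $\cS\theta=2\mu m^{1/\nu}\operatorname{diag}(\theta,-\theta)$. Then $\sigma(\nabla M)=2\mu m^{1/\nu}\max_j\|\nabla\Theta^j\|$.
\end{itemize}

Comparing support functions in Assumption~\ref{A1}(ii) shows that $\PP\subset\cS^*\mathcal D$. Thus $\cS^*$ maps the compact convex set $\X=\{x\in\mathcal D:\cS^*x\in\PP\}$ onto $\PP$. From now on we use $x\in\X$ as the multiplier and write $L(u,x)=f(u)+\ip x{M(u)}$. This function is convex in $u$.

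\subsection{Properties of matrix entropy and variance}
For $x,x'\in\mathcal D$ let $H(x)=-\tr x\log x\in[0,\log d]$ and $S(x'\|x)=\tr x'(\log x'-\log x)\in[0,\infty]$.

\begin{lemma}\label{entropy}{\bf(Entropy inequalities)}
\begin{itemize}
\item[\rm(i)] Let $\Phi$ be the sum of $H$ and an affine function. If $x$ maximizes $\Phi$ on a convex subset of $\mathcal D$ containing $x'$, then $\Phi(x')\le\Phi(x)-S(x'\|x)$.
\item[\rm(ii)] $\ip{x'}Y\le S(x'\|x)+\ip x{e^Y-I}$ for all $x,x'\in\mathcal D$ and $Y\in\Sym^d$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For $x_\alpha=(1-\alpha)x+\alpha x'$ with $0<\alpha<1$,
\[
\Phi(x)\ge\Phi(x_\alpha)=(1-\alpha)[\Phi(x)+S(x\|x_\alpha)]+\alpha[\Phi(x')+S(x'\|x_\alpha)].
\]
So $\Phi(x')+S(x'\|x_\alpha)\le\Phi(x)$. Let $\alpha\to0$ and use the lower semicontinuity of $S$.

(ii) Work in an eigenbasis of $Y$, with eigenvalues $y_j$. Let $a_j$ and $b_j$ be the diagonal entries of $x'$ and $x$. Relative entropy does not increase when off-diagonal entries are deleted~\cite{Lin}, so $\sum_ja_j\log(a_j/b_j)\le S(x'\|x)$. Now sum the inequalities $a_jy_j\le a_j\log(a_j/b_j)-a_j+b_je^{y_j}$.
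\end{proof}

\begin{lemma}\label{whiten}{\bf(Variance of innovations)}
Let $\phi_1,\dots,\phi_t$ be vectors of norm at most one. Let $\gamma=(\gamma_{ss'})$ be the lower triangular Cholesky factor of $I+(\ip{\phi_s}{\phi_{s'}})_{s,s'}$. Given $E_s\in\Sym^d$, define $Z_s\in\Sym^d$ recursively by $E_s=\sum_{s'\le s}\gamma_{ss'}Z_{s'}$. Then $\sum_{s'}\gamma_{ss'}^2\le2$ for each $s$. Moreover, if $E_s=\cA\phi_s+e_s$ for a linear map $\cA$, then
\[
\sum_sZ_s^2\preceq\sigma(\cA)^2I+\sum_se_s^2.
\]
\end{lemma}
\begin{proof}
Row $s$ of $\gamma$ has squared norm $1+\|\phi_s\|^2$. Let $G$ be the matrix with rows $\phi_s^\top$. The matrix $\gamma^{-1}[\,G\ \ I\,]$ has orthonormal rows. For each $z\in\RR^d$ it maps the list of vectors $((A_iz)_i,(e_sz)_s)$ to $(Z_sz)_s$. Therefore $\sum_s\|Z_sz\|^2\le\sum_i\|A_iz\|^2+\sum_s\|e_sz\|^2$.
\end{proof}

Appending a pair $(\phi_{t+1},E_{t+1})$ does not change the earlier rows of $\gamma$ or the earlier $Z_s$.

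\section{Perturbed level method}\label{Method}

By shifting and scaling we assume $f(u^0)=0$ and $\Gamma=1$, and also $R=1$ outside case (c). Then $|L|\le\Delta$ on $\U\times\X$. Fix $\eps\in(0,1]$ and set
\[
\Lambda=\lceil20+2\log_2(nd\Delta/\eps)\rceil,\qquad
\frac1r=\begin{cases}\lceil\eps^{-1/3}\rceil&\mbox{in cases (a)--(c),}\\ \lceil\eps^{-2/5}\rceil&\mbox{in case (d),}\end{cases}\qquad
T=\frac{2^{12}\Lambda^6}{r^2},
\]
\begin{equation}\label{par}
\ell=\begin{cases}Tr^2&\mbox{in cases (a)--(c),}\\ Tr&\mbox{in case (d),}\end{cases}\qquad
\kappa=\frac1{16\Lambda},\qquad \omega=\frac{\kappa}{5r\sqrt\ell},\qquad q=2^{10}\Lambda^4.
\end{equation}
Since $1/r\le2\eps^{-2/5}$, these choices give
\begin{equation}\label{small}
\Delta r^{-5}\le2^\Lambda,\qquad 8n2^{-\Lambda}\le r^2,\qquad 2^{\Lambda-1}r^2>\Lambda,\qquad r\sqrt\ell/\eps\le64\Lambda^3/r^2.
\end{equation}

In case (c) the core function is $K(u)=\sum_i(u_i+\frac1n)\log(u_i+\frac1n)$, and we put $\iota(u)=(\sqrt{u_i+1/n})_i$. Otherwise $K(u)=\|u-u^0\|^2$ and $\iota(u)=u$. In both cases
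\begin{equation}\label{hell}
D(u,c):=K(u)-K(c)-\ip{\nabla K(c)}{u-c}\ge\|\iota(u)-\iota(c)\|^2.
\end{equation}
For the entropy this follows from $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. The \emph{height} of $c\in\U$ is $K(c)-\min_\U K$. It is at most $2\log n$ in case (c) and at most $1$ otherwise, hence always at most $\Lambda$.

PLM works at a fixed level $v\in[-\Delta,\Delta]$. It keeps a primal center $c$ and a multiplier $x$.

\medskip\noindent{\bf The primal test.}
Let $u(\lambda)$ solve (AP) for $(c,x,\lambda)$, and put $D_\lambda=D(u(\lambda),c)$ and $\varphi(\lambda)=L(u(\lambda),x)+\lambda(D_\lambda-r^2)$. As soon as a trial value $\lambda$ satisfies $\varphi(\lambda)\ge v-2\eps$, the test stops and returns the affine function
\[
\pi(z)=\varphi(\lambda)+\lambda\big(r^2-D(z,c)+D(z,u(\lambda))\big).
\]
Subject to this rule it proceeds as follows. It tries $\lambda_-=\eps$ and returns the point $u(\eps)$ if $D_\eps\le r^2$. Otherwise it tries $\lambda_+=2\Delta/r^2$ and bisects, keeping $D_{\lambda_-}>r^2\ge D_{\lambda_+}$, until $\lambda_+-\lambda_-\le\eps$. It then returns $\beta u(\lambda_-)+(1-\beta)u(\lambda_+)$, where $\beta D_{\lambda_-}+(1-\beta)D_{\lambda_+}=r^2$. The points returned by successive tests are called \emph{cuts} and are denoted by $u^1,u^2,\dots$.

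\medskip\noindent{\bf Windows, batches and weights.}
In case (d) the cuts are divided into consecutive \emph{windows}. A new window opens when the current one has $\ell$ cuts, or when $\lfloor\mbox{height}(c)/r\rfloor$ changes. In the other cases all cuts form one window.

A \emph{group} is a maximal run of cuts with the same center and window. Each group is divided into consecutive \emph{batches} of $q$ cuts, numbered from $0$; the last may be incomplete. A cut $t$ in batch $i$ has weight
\[
\omega_t=\min\{2^{i-\Lambda},1\}\,\omega.
\]
If $i\ge1$, then $\operatorname{av}_t$ denotes the average over the cuts $s$ in batch $i-1$ of the same group.

\medskip\noindent{\bf Features.}
A cut $u^t$ with center $c$ receives a vector $\chi_t$, computed without any call.
\begin{itemize}
\item Cases (a) and (c). Let $J$ be the least integer with $2^Jr^2>\Lambda$, so that $J<\Lambda$. For $j=0,\dots,J$, cover $[0,\Lambda]$ by the level-$j$ cells $[k2^jr^2,(k+1)2^jr^2)$. The feature space has one copy of $\RR^n$ for each cell. The vector $\chi_t$ equals $\iota(u^t)-\iota(c)$ in the $J+1$ copies whose cells contain the height of $c$, and is zero elsewhere.
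\item Case (b). For each $i$, consider the dyadic subintervals $Q$ of $\U_i$ of depths $0,\dots,\Lambda-1$. The entry of $\chi_t$ indexed by $(i,Q)$ is $\int_{c_i}^{u^t_i}1_Q$.
\item Case (d). There is one copy of $\RR^n$ for each window. The vector $\chi_t$ equals $u^t-c$ in the copy of its own window, and is zero elsewhere.
\end{itemize}

\noindent{\bf The dual center.}
In batch $0$ put $\phi_t=0$ and $E_t=\omega_tM(u^t)/\kappa$. In later batches put
\begin{equation}\label{secant}
\phi_t=\frac{\omega_t}{\omega}\,\frac{\chi_t-\operatorname{av}_t\chi_s}{2r\sqrt\Lambda},\qquad
E_t=\frac{\omega_t}{\kappa}\big(M(u^t)-\operatorname{av}_tM(u^s)\big).
\end{equation}
Let $Z_t$ be the innovations defined in Lemma~\ref{whiten}. With independent standard normal variables $g_s,g_s'$, set
\[
a_s(x)=\omega_s\big(L(u^s,x)-v\big),\qquad \X_t=\{x\in\X:a_s(x)\ge0\mbox{ for }s\le t\},
\]
\begin{equation}\label{Phi}
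\Phi_t(x)=H(x)+\sum_{s\le t}\Big[\ip x{g_sZ_s-\tfrac32Z_s^2}+\Big(1+\frac{g_s'}\Lambda\Big)a_s(x)\Big].
\end{equation}
If $\X_t\ne\emptyset$, let $x_t$ be the unique maximizer of $\Phi_t$ on $\X_t$ and let $h_t=\Phi_t(x_t)$. The announced multiplier is the mean $\bar x_t=\E x_t\in\X_t$. In particular, all cuts and innovations are deterministic.

\medskip\noindent\fbox{\parbox{0.97\linewidth}{
{\bf Algorithm 1: PLM at level $v$.}\\
Initialize $\mathbf V=\U$ and $t=0$. Repeat the following steps.
\begin{enumerate}
\item Set $c=\arg\min_{\mathbf V}K$ and run the primal test at $(c,\bar x_t)$.
\item If it returns $\pi$, replace $\mathbf V$ by $\{z\in\mathbf V:\pi(z)\le v-2\eps\}$. If $\mathbf V=\emptyset$, take the \emph{dual exit}. Choose convex weights on the functions $\pi$ that maximize the minimum of their combination over $\U$, and output the same combination $\hat x$ of the corresponding multipliers.
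\item If it returns a point, increase $t$ by one and record the point as $u^t$. If $\X_t=\emptyset$ or $t=T$, take the \emph{primal exit}. Evaluate the data at the barycenter $\bar u_W=\sum_{s\in W}\omega_su^s/\sum_{s\in W}\omega_s$ of each window $W$. Over all cuts and barycenters $z$, choose convex weights $w_z$ minimizing $\max_{x\in\X}\sum_zw_zL(z,x)$, and output $\hat u=\sum_zw_zz$.
\end{enumerate}}}

\section{Convergence analysis}\label{Conv}

Assumptions~\ref{A1} and~\ref{A2} are in force throughout this section. We first treat the primal side.

\begin{lemma}\label{primal}{\bf(Primal test and movement of the centers)}
\begin{itemize}
\item[\rm(i)] A test uses at most $\Lambda$ calls. A returned point $u$ satisfies $D(u,c)\le r^2$ and $L(u,x)\le v-\eps$. A returned function satisfies $\pi\le L(\cdot,x)$ on $\U$.
\item[\rm(ii)] If the center $c'$ comes after $c$, then $D(c',c)\le K(c')-K(c)$. The heights of successive centers differ by at least $r^2$. So there are at most $\Lambda/r^2+1$ centers.
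\item[\rm(iii)] $\|\chi_t\|\le r\sqrt\Lambda$ and $\|\phi_t\|\le1$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Comparison with $c$ gives $\lambda D_\lambda\le2\Delta$, so the initial bracket is valid. The number of calls follows from $2\Delta/(r^2\eps)\le2^{\Lambda-17}$.

If a point is returned, then $\varphi<v-2\eps$ at every trial value. For $u(\eps)$ this gives $L(u(\eps),x)\le\varphi(\eps)+\eps r^2\le v-\eps$. For the combined point, convexity gives $D(u,c)\le r^2$ and
\[
L(u,x)\le\beta\varphi(\lambda_-)+(1-\beta)\varphi(\lambda_+)+(\lambda_+-\lambda_-)(1-\beta)(r^2-D_{\lambda_+})\le v-\eps.
\]
Finally, optimality in (AP) gives
\[
L(z,x)+\lambda D(z,c)\ge L(u(\lambda),x)+\lambda D_\lambda+\lambda D(z,u(\lambda))\qquad(z\in\U),
\]
which says that $\pi(z)\le L(z,x)$.

(ii) The sets $\mathbf V$ are nested, so $\ip{\nabla K(c)}{c'-c}\ge0$. If $c'$ directly follows $c$, then $\pi(c')\le v-2\eps\le\varphi(\lambda)$, and hence $D(c',c)\ge r^2$.

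(iii) By (i) and~\eqref{hell}, each of the at most $\Lambda$ levels of $\chi_t$ has norm at most $r$.
\end{proof}

The next lemma is the only place where the four cases are analyzed separately.

\begin{lemma}\label{innov}{\bf(Bounds for the innovations)}
For $t\le T$ the following hold.
\begin{itemize}
\item[\rm(i)] In cases (a)--(c), $\sum_{s\le t}Z_s^2\preceq\frac14I$.
\item[\rm(ii)] In case (d), $\|Z_t\|\le\frac12$. If $x\in\X_t$ satisfies $L(\bar u_W,x)\ge v$ for every window $W$ of the first $t$ cuts, then
\begin{equation}\label{budget}
\sum_{s\le t}\ip x{Z_s^2}\le\frac12+\frac23\sum_{s\le t}a_s(x).
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
By~\eqref{small}, a cut in batch $0$ has $\|E_s\|\le2^{-\Lambda}\Delta\omega/\kappa\le r^2\omega/\kappa$.

(i) We construct a linear map $\cA$ on the feature space such that, for every cut $u^s$ with center $c$,
\begin{equation}\label{model}
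\sigma(\cA)^2\le25\Lambda^2,\qquad \|M(u^s)-M(c)-\cA\chi_s\|\le r^2.
\end{equation}

\emph{Cases (a) and (c).} Write $M=\Psi\circ\iota$. In case (a), $\Psi=M$. In case (c), $\Psi(y)=\sum_i(y_i^2-1/n)A_i$, whose $i$-th partial derivative is $2y_iA_i$. In both cases, for $y,y'\in\iota(\U)$,
\begin{gather*}
\sigma(\nabla\Psi(y))\le3,\qquad \sigma(\nabla\Psi(y)-\nabla\Psi(y'))\le2\|y-y'\|,\\
\|\Psi(y')-\Psi(y)-\nabla\Psi(y)(y'-y)\|\le\|y'-y\|^2.
\end{gather*}
For a cell $Q$ that contains the height of some center, let $y_Q$ be the image under $\iota$ of the first such center. On the copy of $\RR^n$ belonging to $Q$, define $\cA$ as $\nabla\Psi(y_Q)-\nabla\Psi(y_{Q'})$, where $Q'$ is the parent cell. On the single level-$J$ cell define it as $\nabla\Psi(y_Q)$, and on unused cells as zero.

By Lemma~\ref{primal}(ii), a level-$0$ cell contains at most one center. The sum over levels therefore telescopes to $\cA\chi_s=\nabla\Psi(\iota(c))(\iota(u^s)-\iota(c))$, which gives the second bound in~\eqref{model}. At a level $j<J$ there are at most $2\Lambda/(2^jr^2)$ cells. Each used cell satisfies $\|y_Q-y_{Q'}\|^2\le2^{j+1}r^2$, by Lemma~\ref{primal}(ii) and~\eqref{hell}. Hence $\sigma(\cA)^2\le9+16\Lambda J\le25\Lambda^2$.

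\emph{Case (b).} Coordinates with $\U_i$ a single point can be ignored. Let $m_Q$ be the difference quotient of $M_i$ over $Q$. Let $\cA$ send the basis vector $(i,Q)$ to $m_Q-m_{Q'}$, where $Q'$ is the parent interval, and to $m_Q$ if $Q=\U_i$. Then $\cA\chi_s=\sum_i(\widehat M_i(u_i^s)-\widehat M_i(c_i))$, where $\widehat M_i$ is the piecewise linear interpolant of $M_i$ on the finest grid. Since $\|W_i\|\le1$, the error in~\eqref{model} is at most $8n2^{-\Lambda}\le r^2$.

At the root, $m_Q=W_i^{1/2}YW_i^{1/2}$ with $\|Y\|\le1$, so $m_Q^2\preceq\|W_i\|W_i$. For an interval $Q$ with left and right halves $Q_-,Q_+$, put $G_Q=m_{Q_+}-m_{Q_-}$. The coefficients of the halves are $\pm G_Q/2$. By matrix convexity $G_Q\succeq0$, and the $G_Q$ of one depth have sum at most $2W_i$. Thus $G_Q^2\preceq2\|W_i\|G_Q$, and the squared coefficients of one depth have sum at most $2\|W_i\|W_i$. Summing over depths and coordinates gives $\sigma(\cA)^2\le2\Lambda$.

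\emph{Conclusion.} The cuts of a group share their center. So~\eqref{secant} and~\eqref{model} give
\begin{equation}\label{decomp}
E_s=\frac{2r\sqrt\Lambda\,\omega}{\kappa}\,\cA\phi_s+e_s
\end{equation}
with $\|e_s\|\le2r^2\omega/\kappa$, including in batch $0$. By Lemma~\ref{whiten},
\[
\Big\|\sum_sZ_s^2\Big\|\le\frac{\omega^2}{\kappa^2}\big(100r^2\Lambda^3+4r^4T\big)=\frac{100\Lambda^3+4\ell}{25\ell}\le\frac14.
\]

(ii) The entries of $M$ are differences of convex functions. Hence $M$ is locally Lipschitz and differentiable almost everywhere, and the derivative bound makes it $1$-Lipschitz. So $\|E_s\|\le2r\omega/\kappa$. Features of different windows are orthogonal, and $\gamma$ is therefore block diagonal. Applying Lemma~\ref{whiten} to one window with $\cA=0$ gives $\|Z_s\|^2\le\ell(2r\omega/\kappa)^2=4/25$.

For each window $W$, take a limit of Jacobians at points tending to $\bar u_W$. This gives a linear map $\cA_W$ with $\sigma(\cA_W)\le1$ and
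\[
N_s:=M(u^s)-M(\bar u_W)-\cA_W(u^s-\bar u_W)\succeq0\qquad(s\in W).
\]
By Lemma~\ref{primal}, a window has diameter at most $\sqrt r+2r\le3\sqrt r$, so $N_s\preceq6\sqrt r\,I$. There are at most $(1/r+1)+T/\ell\le3/r$ windows. The map $\cA$ that equals $\cA_W$ on the copy of each $W$ thus has $\sigma(\cA)^2\le3/r$.

Now~\eqref{decomp} holds with $e_s=E_s$ in batch $0$. In later batches $e_s=(\omega_s/\kappa)(N_s-\bar N_s)$, where $\bar N_s$ is the average of the $N_{s'}$ over the preceding batch. We have
\[
(N_s-\bar N_s)^2\preceq2N_s^2+2\bar N_s^2\preceq12\sqrt r\,(N_s+\bar N_s).
\]
The weights are at most $\omega$ and at most double from one batch to the next. Lemma~\ref{whiten} therefore gives
\[
\sum_sZ_s^2\preceq\Big(\frac{12\Lambda}{25\ell r}+\frac{Tr^2}{25\ell}\Big)I+\frac{36\sqrt r\,\omega}{\kappa^2}\sum_s\omega_sN_s\preceq\frac12I+\frac23\sum_s\omega_sN_s,
\]
where we used $\ell r=2^{12}\Lambda^6$ and $\sqrt r\,\omega/\kappa^2=1/(20\Lambda^2)$. Finally, the linear terms cancel at the barycenter. By the convexity of $f$,
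\[
\sum_{s\in W}\omega_s\ip x{N_s}\le\sum_{s\in W}\omega_s\big(L(u^s,x)-L(\bar u_W,x)\big)\le\sum_{s\in W}a_s(x).
\]
This proves~\eqref{budget}.
\end{proof}

The central estimate is that the potential $\E h_t$ falls linearly in the depth of each cut. Strong concavity of the entropy alone would give only a quadratic decrease.

\begin{lemma}\label{descent}{\bf(Descent inequality for the perturbed potential)}
If $1\le t\le T$ and $\X_t\ne\emptyset$, then
\[
\E h_t\le\E h_{t-1}-4\omega_t\eps+1/T.
\]
\end{lemma}
\begin{proof}
Write $x=x_{t-1}$, $x'=x_t$ and $Z=Z_t$. Let $\E'$ denote expectation over $(g_t,g_t')$ only, and put
\[
\delta=\E'(h_{t-1}-h_t),\qquad b=\E'a_t(x')\ge0,\qquad \mathcal E=S(x'\|x)+\ip{x'}{Z^2}\ge0.
\]
By Lemma~\ref{innov}, $\|Z_s\|\le1/2$ for all $s\le t$.

\emph{Gaussian tails.} On $\X$ we have $|a_s|\le2\omega\Delta\le\Delta/r$. From~\eqref{Phi}, the $L^2$ norms of $h_{t-1}$ and $h_t$ are at most $4T\Delta/r$. Hence $\|\delta\|_{L^2}\le8T\Delta/r$. A standard normal variable $g$ satisfies
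\begin{equation}\label{tail}
\|(|g|-\Lambda)_+\|_{L^2}\le e^{-\Lambda^2/4}.
\end{equation}
Put $\eta=8T\Delta r^{-1}e^{-\Lambda^2/4}$. By~\eqref{small} and $\Lambda\ge20$,
\[
6\eta T\le2^{30}\Lambda^{12}2^\Lambda e^{-\Lambda^2/4}\le1.
\]

\emph{A lower bound on $\delta$.} Since $x'\in\X_{t-1}$, Lemma~\ref{entropy}(i) gives
\[
h_t\le h_{t-1}-S(x'\|x)+\ip{x'}{g_tZ-\tfrac32Z^2}+(1+g_t'/\Lambda)\,a_t(x').
\]
Apply Lemma~\ref{entropy}(ii) to $2g_tZ-2Z^2$. Since $\E'e^{2g_tZ-2Z^2}=I$ and $x$ does not depend on $g_t$, we obtain $\E'\ip{x'}{g_tZ-Z^2}\le\frac12\E'S(x'\|x)$. Since $0\le a_t(x')\le\Delta/r$, inequality~\eqref{tail} gives $\E'[(1+g_t'/\Lambda)a_t(x')]\le2b+\eta$. Consequently
\begin{equation}\label{Y}
Y:=\delta+2b+\eta\ge\tfrac12\E'\mathcal E\ge0,\qquad |\delta|\le Y+2b+\eta.
\end{equation}

\emph{Movement of the mean.} Put $\xi=\bar x_t-\bar x_{t-1}$. Lemma~\ref{primal}(i) gives $a_t(\bar x_{t-1})\le-\omega_t\eps$. By the definitions of $E_t$ and $Z_t$,
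\begin{equation}\label{move}
\E b+\omega_t\eps\le\ip\xi{\omega_tM(u^t)}
=\sum_{s<t}\beta_s\ip\xi{\omega_sM(u^s)}+\kappa\sum_{s<t}\gamma_{ts}\ip\xi{Z_s}+\kappa\gamma_{tt}\ip\xi Z.
\end{equation}
Here $\beta_s=\omega_t/(q\omega_s)\le2/q$ for $s$ in the preceding batch of the same group, and $\beta_s=0$ otherwise.

The functions $h_{t-1}$ and $h_t$ are Lipschitz in the Gaussian variables, and the maximizers are unique. Their partial derivatives are therefore those of~\eqref{Phi} at the maximizers. Gaussian integration by parts gives, for $s<t$,
\[
\ip\xi{Z_s}=-\E[g_s\delta],\qquad \ip\xi{\omega_sM(u^s)}=-\Lambda\,\E[g_s'\delta].
\]
The two sums in~\eqref{move} thus add up to $-\E[\zeta\delta]$, where $\zeta=\sum_{s<t}(\Lambda\beta_sg_s'+\kappa\gamma_{ts}g_s)$. This is a centered normal variable with variance at most $4\Lambda^2/q+2\kappa^2\le(8\Lambda)^{-2}$. By~\eqref{tail}, the Cauchy--Schwarz inequality and~\eqref{Y},
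\[
-\E[\zeta\delta]\le\tfrac18\E|\delta|+\E\big[(|\zeta|-\tfrac18)_+|\delta|\big]\le\tfrac18(\E Y+2\E b+\eta)+\eta.
\]

For the last term in~\eqref{move}, note that $e^{y-y^2}\le1+y$ for $|y|\le1/2$. Lemma~\ref{entropy}(ii), applied to $Z-Z^2$, then gives $\ip{x'-x}Z\le\mathcal E$. Since $0<\gamma_{tt}\le\sqrt2$, it follows from~\eqref{Y} that
\[
\kappa\gamma_{tt}\ip\xi Z\le2\sqrt2\,\kappa\,\E Y\le\tfrac18\E Y.
\]

Substituting both bounds in~\eqref{move} yields $\E Y\ge3\E b+4\omega_t\eps-\frac92\eta$. Hence
\[
\E\delta=\E Y-2\E b-\eta\ge4\omega_t\eps-6\eta\ge4\omega_t\eps-1/T.\qedhere
\]
\end{proof}

\section{Convergence rate analysis}\label{Rate}

\begin{proposition}\label{level}{\bf(Outcome at one level)}
Under Assumptions~\ref{A1} and~\ref{A2}, Algorithm~1 stops after $O(\Lambda^7/r^2)$ calls. At the dual exit $\psi(\cS^*\hat x)\ge v-2\eps$. At the primal exit $F(\hat u)\le v$.
\end{proposition}
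\begin{proof}
There are at most $T$ cuts, $\Lambda/r^2+1$ centers and $3/r$ windows. Lemma~\ref{primal}(i) gives the number of calls.

At the dual exit, the maximum of the collected functions $\pi$ exceeds $v-2\eps$ everywhere on $\U$. By the minimax theorem, a convex combination of them is at least $v-2\eps$ on $\U$. This combination is a minorant of $L(\cdot,\hat x)$.

At the primal exit, we claim that no $x\in\X$ satisfies $L(z,x)\ge v$ for all cuts and barycenters $z$. Suppose that such an $x$ exists. Then $x\in\X_t$, so the exit occurred with $t=T$. By Lemma~\ref{innov}, inequality~\eqref{budget} holds in all four cases. Thus
\[
\E h_T\ge\E\Phi_T(x)=H(x)+\sum_sa_s(x)-\frac32\sum_s\ip x{Z_s^2}\ge-1.
\]
Also $h_0\le\log d$. Summing Lemma~\ref{descent} gives $4\eps\sum_{t\le T}\omega_t\le\log d+2\le\Lambda$. By~\eqref{par} and~\eqref{small}, the number of cuts of full weight $\omega$ is at most
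\[
\frac{\Lambda}{4\omega\eps}=\frac{20\Lambda^2r\sqrt\ell}{\eps}\le\frac{1280\Lambda^5}{r^2}<\frac T2.
\]
There are at most $\Lambda/r^2+1+3/r\le2\Lambda/r^2$ groups, and each has at most $\Lambda q$ cuts of smaller weight. This accounts for at most $2\Lambda^2q/r^2=T/2$ cuts. The total is less than $T$, a contradiction.

The claim and the minimax theorem give weights with $\max_{x\in\X}\sum_zw_zL(z,x)\le v$. Convexity of $L(\cdot,x)$ yields $F(\hat u)\le v$.
\end{proof}

We now return to the original units.

\begin{theorem}\label{main}{\bf(Convergence rate of PLM)}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $0<\eps\le\Gamma$. PLM with bisection on the level finds $\hat u\in\U$ and $\hat p\in\PP$ with $F(\hat u)-\psi(\hat p)\le\eps$. The number of calls is
\[
O\Big((\Gamma/\eps)^{2/3}\log^8\frac{2nd\Delta}{\eps}\Big)\ \mbox{ in cases (a)--(c)},\qquad
O\Big((\Gamma/\eps)^{4/5}\log^8\frac{2nd\Delta}{\eps}\Big)\ \mbox{ in case (d)},
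\]
with absolute implied constants. If $\PP$ contains $0$ and $2p^*$ for a Lagrange multiplier $p^*$ of (P), then $\hat u$ satisfies~\eqref{feas}.
\end{theorem}
\begin{proof}
Normalize as in Section~\ref{Method} and use the accuracy $\eps'=\eps/(5\Gamma)$. Keep a pair $(\hat u,\hat p)$ and bounds $v_-\le\psi(\hat p)\le F(\hat u)\le v_+$. Start with any pair and $v_\pm=\pm\Delta$. Run Algorithm~1 at $v=(v_-+v_+)/2$, and keep its output if it improves a bound.

By Proposition~\ref{level}, the new value of $v_+-v_-$ is at most half the old value plus $2\eps'$. After $\Lambda$ rounds it is at most $2^{1-\Lambda}\Delta+4\eps'\le5\eps'$. The total number of calls is $O(\Lambda^8/r^2)$.
\end{proof}

\begin{corollary}\label{cor}{\bf(Rates for particular cones)}
In {\rm(ii)--(iv)}, let Assumption~\ref{A1} hold with the corresponding choice of $(\PP,\cS)$ from Section~\ref{Pre}.
\begin{itemize}
\item[\rm(i)] Let $A_1,\dots,A_n\in\Sym^d$ have norm at most one. With $\widetilde O(\eps^{-2/3})$ evaluations of $u\mapsto\sum_iu_iA_i$ and $x\mapsto(\ip x{A_i})_i$, one finds a probability vector $u$ and a matrix $x\in\mathcal D$ such that
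\[
\lambda_{\max}\Big(\sum_iu_iA_i\Big)-\min_i\ip x{A_i}\le\eps.
\]
\item[\rm(ii)] Let $\C$ be the semidefinite cone and $\sigma(\nabla\Theta)\le\tau$. If $\nabla\Theta$ is $B$-Lipschitz in the norm $\sigma$, a budget of $t$ calls gives the gap $\widetilde O(\mu(\tau R+BR^2)/t^{3/2})$. If $\Theta$ is only matrix-convex on an open convex neighborhood of $\U$, with the derivative bound holding there wherever it is defined, the gap is $\widetilde O(\mu\tau R/t^{5/4})$.
\item[\rm(iii)] Let $\C$ be any closed convex cone. If $\|\nabla\Theta\|_F\le\tau$ and $\nabla\Theta$ is $B$-Lipschitz in the Frobenius norm, the gap is $\widetilde O(\mu(\tau R+BR^2)/t^{3/2})$.
\item[\rm(iv)] Let $\C$ be the $\nu$-norm cone in $\RR^{1+m}$. If each component of $\Theta$ has a $B$-Lipschitz gradient of norm at most $\tau$, the gap is $\widetilde O(m^{1/\nu}\mu(\tau R+BR^2)/t^{3/2})$.
\end{itemize}
\end{corollary}
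\begin{proof}
For (i), use case (c) with $f=0$, $\PP=\mathcal D$ and $\cS$ the identity. Problem (AP) is then determined by $(\ip x{A_i})_i$. The other statements follow by inserting the three choices of $\cS$ in Theorem~\ref{main}.
\end{proof}

\begin{remark}
When (AP) splits over $N$ blocks, a call costs $N$ block updates. After $k$ block updates the gap is therefore $\widetilde O(\Gamma(N/k)^{3/2})$ in cases (a) and (b), and $\widetilde O(\Gamma(N/k)^{5/4})$ in case (d). These bounds hold with certainty. For diagonal matrices, Corollary~\ref{cor}(i) recovers the result of~\cite{KOS} on zero-sum games.
\end{remark}

\section{Lower complexity bound}\label{Lower}

Kornowski and Shamir~\cite{KS} proved that deterministic methods need $\widetilde\Omega(\eps^{-2/3})$ two-sided matrix-vector products to solve zero-sum games with entries in $[-1,1]$, in dimensions polynomial in $1/\eps$. Such games are diagonal instances of case (c), so our bound there is optimal among deterministic methods up to logarithms. Randomized lower bounds for simplex games are studied in~\cite{WF}, and we claim no novelty for the exponent when $\nu=\infty$ below. We give a direct proof that covers all $\nu\ge2$ and randomized methods, including any random block selection rule. The Gaussian conditioning argument is in the spirit of~\cite{BHSW}.

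\begin{theorem}\label{lower}{\bf(Lower bound for norm cones)}
There is an absolute constant $c_0>0$ with the following property. Let $t\ge1$, $m\ge3200t$ and $2\le\nu\le\infty$. Consider any randomized method that makes at most $t$ calls, with arbitrary core functions, and outputs $\hat u\in\U$. There is an instance on the $\nu$-norm cone with $f=0$, $\mu=1$, $R\le2$, $\Theta(u)=(0,Au)$ and $\|A\|_{2\to\nu}\le1$ such that, with probability at least $3/4$,
\[
F(\hat u)-\min_\U F\ge\frac{c_0\,m^{1/\nu}}{t\,\big(m^{1/\nu}\sqrt{\log m}+\sqrt t\,\big)}.
\]
The instance has $n=800t$, and the entries of $A$ are $O(\sqrt{\log m/n})$.
\end{theorem}
\begin{proof}
Let $n=800t$ and $\U=\{u\in\RR^n:\|u\|\le1,\ u_1\ge1/(10\sqrt n)\}$. Let $W$ be an $(n-1)\times n$ matrix of independent standard normal entries.

\emph{Step 1.} We show that a method using $2t$ products $Wu$ or $W^\top p$ satisfies
\begin{equation}\label{res}
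\mathbb P\big\{\|W\hat u\|\ge1/(100\sqrt n)\big\}\ge0.87.
\end{equation}
Fix its random seed and append the query $W\hat u$. By linearity we may assume that each query is a unit vector orthogonal to the earlier queries of the same kind.

We compare the true answers with answers simulated from an $n\times n$ Gaussian matrix $\widetilde W$. The simulation keeps a subspace $\mathcal H\subset\RR^{n-1}$, initially zero, and a linear isometry $j:\mathcal H\to\RR^n$.
\begin{itemize}
\item For a left query $p$, it adds $p$ to $\mathcal H$, extends $j$ by a fixed rule, and answers $\widetilde W^\top jp$.
\item For a right query $u$, it writes $\widetilde Wu=jy+z$ with $z\perp j\mathcal H$ and draws a uniform unit vector $e\perp\mathcal H$. It answers $y+\|z\|e$, adds $e$ to $\mathcal H$, and sets $je=z/\|z\|$.
\end{itemize}
Given the past, a Gaussian matrix is still standard Gaussian between the orthogonal complements of its left and right queries. The space $\mathcal H$ is spanned by the left queries and the right answers, and $j$ preserves their inner products. So left answers have the same conditional law in both experiments, and so do the components of right answers in $\mathcal H$. The remaining component of a right answer is independent and isotropic in both experiments. Its squared length is $\chi^2_a$ in the true one and $\chi^2_{a+1}$ in the simulation, where $a=n-1-\dim\mathcal H\ge n/2$.

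Let $G$ be the logarithm of the gamma function. The relative entropy between these two laws is
\[
G(\tfrac{a+1}2)-G(\tfrac a2)-\tfrac12G'(\tfrac a2)\le\tfrac18G''(\tfrac a2)\le\frac1{2a}\le\frac1n.
\]
There are at most $n/200$ queries. By the chain rule and Pinsker's inequality, the two transcripts are within $0.05$ in total variation.

In the simulation, the answer to $\hat u$ has norm $\|\widetilde W\hat u\|$. This is at least $\hat u_1$ times the distance from the first column of $\widetilde W$ to the span of the other columns. That distance is the absolute value of a standard normal variable, and exceeds $1/10$ with probability at least $0.92$. This proves~\eqref{res}.

\emph{Step 2.} Since $m\ge4n$, there is a fixed $m\times(n-1)$ matrix $Q$ with
\[
\|Qy\|\ge\tfrac14\sqrt m\,\|y\|\ \mbox{ for all }y,\qquad \|Q\|_{2\to\nu}=O\big(m^{1/\nu}\sqrt{\log m}+\sqrt n\,\big).
\]
Indeed, the least singular value of a Gaussian matrix of this size is at least $\sqrt m-\sqrt n-s$ with probability at least $1-e^{-s^2/2}$~\cite{DS}. Chevet's inequality bounds its expected $2\to\nu$ norm by $O(\E\|g\|_\nu+\sqrt n)$, where $g$ is standard normal in $\RR^m$~\cite{Ver}. So it has both properties with positive probability.

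Put $A=QW/(3\sqrt n\,\|Q\|_{2\to\nu})$. Then $F(u)=\|Au\|_\nu$, and each call can be answered with one product by $W^\top$ and one by $W$. With probability at least $0.98$, we have $\|W\|\le3\sqrt n$ and the entries of $A$, which are normal with variance at most $1/(9n)$, obey the stated bound. The unit kernel vector of $W$ is uniformly distributed up to sign. Hence with probability at least $0.92$ one of its signs lies in $\U$, and then $\min_\U F=0$.

These events and the event in~\eqref{res} hold together with probability at least $0.77$. In that case
\[
F(\hat u)\ge m^{1/\nu-1/2}\|A\hat u\|\ge\frac{m^{1/\nu}}{1200\,n\,\|Q\|_{2\to\nu}}.
\]
Averaging over $W$ gives a fixed instance with the required properties.
\end{proof}

\begin{remark}
Theorem~\ref{lower} has three consequences.
\begin{itemize}
\item[(i)] For $\nu=\infty$ and $m=3200t$ the error is $\Omega(t^{-3/2})$. The instance belongs to case (a) with $\Gamma=O(1)$. By the bound on its entries, it also belongs to case (b) with $\Gamma=O(\log^{1/4}m)$. Thus the exponent $3/2$ is optimal in both cases, also for randomized methods.
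\item[(ii)] For affine maps with $\|A\|_{2\to\nu}\le1$ and $m^{2/\nu}\le t\le m/3200$, the bound $m^{1/\nu}t^{-3/2}$ of Corollary~\ref{cor}(iv) is optimal up to logarithms. For $t\le\min\{m^{2/\nu},m/3200\}$, the error is $\widetilde\Omega(1/t)$.
\item[(iii)] For $\nu=2$ the error is $\widetilde\Omega(1/t)$ for all $t\le m/3200$. The matrix $\left(\begin{smallmatrix}0&\theta^\top\\ \theta&0\end{smallmatrix}\right)$ has spectral norm $\|\theta\|$. Hence the variance norm in cases (a) and (d) cannot be replaced by the Lipschitz constant in the spectral norm.
\end{itemize}
In case (d) the optimal exponent lies between $5/4$ and $3/2$, and we leave its value open.
\end{remark}

\end{document}
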